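# When Logical Composition Needs a World Model: A Dichotomy for Separately Learned Skills

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that has learned several skills separately should be able to solve their logical combinations without learning again. World value functions achieve this under deterministic dynamics. We determine exactly when any method can achieve it for skills that act on independent stochastic parts of the world. Every composite reward falls into one of two classes. If it satisfies a finite condition that we call *peelability*, a fixed number of ordinary value functions per skill gives an optimal policy, and $O(N)$ bits suffice for a skill with $N$ states. Otherwise, even constant accuracy requires $\Omega(N^2)$ bits, which is the size of the whole transition model up to a logarithmic factor. The second class contains exclusive-or, as well as lattice conjunction and disjunction with three reward levels. The loss from storing less can be almost total. For a task with $n$ goals per skill that can be solved with certainty, the best guarantee from $o(N^2)$ bits is a success probability of $\Theta(1/\sqrt n)$. With a discount factor close to one, the only Boolean formulas that avoid the lower bound are conjunctions of literals.

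## 1. Introduction

Logical composition offers a way of obtaining many behaviours from a few learned ones. Nangue Tasse et al. [2025] organise tasks into lattices, De Morgan algebras and Boolean algebras, and show that *world value functions* (WVFs) solve all composite goal-reaching tasks. They require the method to be model-free, and their guarantees assume a single deterministic environment. They give a stochastic counterexample and name different environments as an open direction.

A counterexample to WVFs leaves room for a better representation. In one environment with a fixed goal set, there is always one whose size is linear in the number of states: store an optimal policy for each goal reward in a fine grid. However, this must be learned over the joint state of everything that the tasks mention. The running example of Nangue Tasse et al. suggests a stronger aim. There, a robot packs red and blue objects, and each packing action affects one colour. Ideally, it would learn the two colours separately and combine them afterwards.

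What must it remember about each colour if its actions are unreliable? For arbitrary dynamics within each colour, we show that the answer depends sharply on the operator:

- *Red* `AND` *Blue*, with success or failure as outcomes: one value function per colour.
- *Red* `XOR` *Blue*: as many bits as the transition model, up to a logarithmic factor.
- *Red* `AND` *Blue*, with partial credit and conjunction defined by the minimum: again as many bits as the model.

Our contributions are:

1. *Exact composition (Section 3):* We define peelable tasks and solve them optimally from per-skill value functions, under arbitrary stochastic dynamics.
2. *A complete classification (Section 4):* Every other task needs a representation of essentially the size of a model. The bound applies to all encodings and allows unlimited computation at composition time. We also find the order of the unavoidable loss for a natural family of formulas.
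3. *Discounting (Section 5):* We classify Boolean formulas under discounting. Here even the disjunction of two skills needs a model.

Section 2 sets up the problem and Section 6 discusses earlier work. Proofs are in the Appendix.

## 2. Preliminaries

**Definition 1** *An environment is a finite acyclic Markov decision process with a set $\mathcal G$ of terminal goals and $N$ other states, each with two actions. For $\psi:\mathcal G\to[0,1]$, let $V^\psi(s)$ be the largest expected value of $\psi$ at termination, starting from $s$.*

The restriction to two actions strengthens our lower bounds. The exact composition formulas hold for any number of actions.

**Definition 2** *A composite task is a function $u:\mathcal G_1\times\dots\times\mathcal G_k\to[0,1]$, whose arguments are called factors. Given environments $E_1,\dots,E_k$, the agent observes all their states. At each step it takes an action in one unfinished environment, leaving the others unchanged. When all have finished it receives $u(g_1,\dots,g_k)$. The optimal value is denoted $V_u(s_1,\dots,s_k)$.*

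For example, $u$ may be any expression in goal rewards $R_i(g_i)$ built from $\min$, $\max$ and $R\mapsto1-R$. A *restriction* of $u$ fixes the goals of some factors, and it is *proper* if it fixes at least one. A restriction describes the same problem with those factors started at goals.

**Definition 3** *A $b$-bit scheme for $u$ encodes each $N$-state environment separately as a string of $b$ bits, and maps the $k$ strings to a policy. It is $\varepsilon$-optimal if, for all environments, this policy is within $\varepsilon$ of optimal from every joint state. Let $B_u(N,\varepsilon)$ be the least $b$ for which such a scheme exists.*

The maps are arbitrary functions and may depend on $u$, $N$ and $\varepsilon$. The policy may be randomised and depend on the history. The definition therefore covers finite-precision WVFs, successor features, policy libraries and compressed models, followed by any amount of planning.

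For deterministic environments, $O(N)$ bits suffice for every $u$. One stores which goals are reachable from each state and how to reach them, as a WVF does, and then selects the best reachable tuple.

## 3. Peelable Tasks

Under stochastic dynamics, it can pay to pause one skill and see how another develops.

**Example 1** *Let the goals be $\{0,1\}$. In environment $C$, the agent chooses whether to reach goal 1 with probability $1/4$ or $3/4$. In $C'$, the first move leads with equal probability to a free choice of goal or to a fair coin toss between them. The two start states have the same value for every $\psi$. Yet exclusive-or has value $3/4$ on $(C,C)$ and $7/8$ on $(C',C)$. In the latter case, the agent makes the first move of $C'$ and saves a free choice, if it gets one, for last.*

The following condition identifies the tasks for which such interleaving is unnecessary.

**Definition 4** *Factor $i$ is aligned in $u$ if there is $\psi:\mathcal G_i\to[0,1]$ such that*
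$$u(g)=\alpha(g_{-i})+\beta(g_{-i})\,\psi(g_i),\qquad\beta\ge0.$$
*It is a switch if $\psi$ can be taken to have values in $\{0,1\}$. The task $u$ is peelable if either*

*(i) every factor is aligned, or*

*(ii) some factor is a switch, and every restriction obtained by fixing that factor is peelable.*

Alignment says that the preference between lotteries over $\mathcal G_i$ does not depend on the other outcomes, except that they may make it irrelevant. Peelability is a property of the finite table $u$ alone.

**Example 2** *For binary goals, a factor is aligned exactly when $u$ is nondecreasing or nonincreasing in it. Monotone formulas, read-once formulas and "if $g_1$ then $g_2$ else $g_3$" are peelable. Exclusive-or is not.*

*Now let $R_1$ and $R_2$ each take the values $0,\frac12,1$. Their average and product are peelable. For $\min(R_1,R_2)$, fixing one factor gives the reward vectors $(0,\frac12,\frac12)$ and $(0,\frac12,1)$ for the other. Neither factor is aligned, so the minimum is not peelable. The same holds for the maximum.*

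**Theorem 1** *Let $u$ be peelable. There are sets $\Psi_i$ of at most $2^k$ goal rewards and a function $F_u$, affine in each of its $k$ vector arguments, such that in all environments*
$$V_u(s)=F_u\big(v_1(s_1),\dots,v_k(s_k)\big),\qquad v_i(s_i)=\big(V_i^\psi(s_i)\big)_{\psi\in\Psi_i}.$$
*An optimal policy finishes the environments one at a time, each with an optimal policy for a member of $\Psi_i$. The next environment and reward depend only on $u$ and the goals already reached. Hence $B_u(N,0)\le2^kN$.*

For binary goals, two value functions per skill are enough: one for the base task and one for its negation.

## 4. Tasks That Require a Model

We now prove the converse. Two independent environments cannot communicate, but an agent that acts in both can carry information between them. We construct environments in which it earns the most only by carrying that information faithfully. The second environment can then test a hypothesis about the transitions of the first.

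### 4.1 Comparing Two Messages

We use a variant of the authentication protocol of Naor et al. [2008], with the agent in the role of the adversary. Fix a power of two $q\ge2$ and a finite set $\Sigma$ of messages.

Let $\mathbb F_j$ be the field of size $q_j=q^{2^{r-j}}$ for $j=1,\dots,r$, where $r\ge1$ is least such that $q_1^8\ge|\Sigma|$. Thus $q_{j-1}=q_j^2$ and $q_r=q$. Let $C_1$ be a $q$-element subset of $\mathbb F_1$, and let $C_j=\mathbb F_j$ for $j\ge2$. Choose injections $\iota_j$ into the polynomials over $\mathbb F_j$ of degree at most 8 with zero constant term. The domain is $\Sigma$ for $j=1$ and $\mathbb F_{j-1}^2$ otherwise.

Environments $X$ and $Y$ each hold their own *digest* $D$, which is initially a message. Each passes through stages $j=1,\dots,r$:

- $X$ reads a pad $e\in C_j$ from the agent, then draws a uniform key $c\in C_j$.
- $Y$ draws a uniform pad $e\in C_j$, then reads a key $c\in C_j$ from the agent.

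Using its own pad and key, each replaces its digest by
$$D\leftarrow\big(c,\ e+\iota_j(D)(c)\big).$$
Reading takes one action per bit, and drawing takes one transition. The final digest, one of $q^2$ values, is the environment's *output*. The agent may interleave the environments in any order.

**Lemma 1** *If the messages are equal, the agent can make the outputs equal with certainty. Under every policy, the probability that the messages differ and the outputs agree is at most $24/q$. For fixed $q$, each side has $O(|\Sigma|)$ states and nonzero transition probabilities, and lasts $O(\log|\Sigma|)$ steps.*

To supply the messages, take $\Sigma=[q]\times[L]\times[q]$. A *table* $\tau$ consists of functions $\tau_{s,a}:[L]\to[q]$ for $s\in[L]$ and $a\in[q]$.

The environment $X_\tau$ has start states $s\in[L]$. The agent chooses $a$, and then one transition draws a uniform $j\in[L]$ and produces the message $(a,j,\tau_{s,a}(j))$. For nonempty $T\subseteq\Sigma$, the environment $Y_T$ lets the agent choose any message in $T$. Choices are made along binary trees, and both environments continue with the protocol. For fixed $q$, they have $O(L)$ states.

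Write $p^*(X,Y)$ for the largest probability of equal outputs from a given start state.

**Lemma 2** *Let $L$ be sufficiently large in terms of $q$, and encode tables by $b\le L^2/(4q)$ bits. There are tables $\tau^1,\dots,\tau^q$ with the same code, a start state $s$ and a set $T$ such that*
$$p^*(X_{\tau^h},Y_T)=1\ \text{ for every }h,\qquad p^*(\bar X,Y_T)\le27/q,$$
*where $\bar X$ averages the transition probabilities of the $X_{\tau^h}$. For any reward, the value of a fixed policy with $\bar X$ is the average of its values with the $X_{\tau^h}$.*

### 4.2 Matching Tasks

The *matching task* has $\mathcal G_1=\mathcal G_2=[n]$ and reward $\mathbf 1\{g_1=g_2\}$. If each environment's goals are labelled by $\log_2n$ base tasks, it is the formula $\bigwedge_j\neg(M_{1,j}\veebar M_{2,j})$.

**Theorem 2** *Consider the matching task with $n=4^\ell$, $\ell\ge1$.*

*(i) There is $c_n>0$ such that, for large $N$, every scheme with at most $c_nN^2$ bits has an instance with optimal value 1 on which it obtains at most $27/\sqrt n$.*

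*(ii) For every $\varepsilon>0$, a scheme with $O_{n,\varepsilon}(N)$ bits always obtains at least $V_u^{3/2}/\sqrt n-\varepsilon$.*

The scheme in (ii) runs the skills one after the other. On instances of value 1, no subquadratic representation improves its guarantee by more than a constant factor.

### 4.3 The General Case

It remains to simulate the comparison of $q^2$ possible outputs using an arbitrary non-peelable task, which may have only two goals per factor.

Call $u$ *minimal* if it is not peelable but all its proper restrictions are. Every non-peelable task has a minimal restriction. An environment is *one-shot* if it has a single non-goal state.

**Lemma 3** *Let $u$ be minimal. After renumbering the factors, for every $m$ there are one-shot environments $x_1,\dots,x_m$ for factor 1, $y_1,\dots,y_m$ for factor 2, and $z=(z_3,\dots,z_k)$ for the rest, such that the matrix $K_{ij}=V_u(x_i,y_j,z)$ has rank at least $m-2$.*

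Large rank lets us encode the outputs as small perturbations of lotteries over these environments. The difficulty is that the agent can resolve one lottery early and exploit what it sees. The next lemma removes that incentive.

**Lemma 4** *Let $u$ be minimal and fix $q$. There are constants $w$ and $\Delta>0$, finite continuations to attach at the outputs of $X$ and $Y$, and one-shot environments $z$, all depending only on $u$ and $q$, such that*
$$V_u(X,Y,z)=w+\Delta\,p^*(X,Y)$$
*for every pair $X,Y$ from Section 4.1, including the averaged environments.*

Together, these results give the classification.

**Theorem 3** *Every composite task $u$ satisfies exactly one of the following.*

*(i) It is peelable, and $B_u(N,0)=O(N)$.*

*(ii) It is not peelable, and there is $\varepsilon_u>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_u]$,*
$$B_u(N,\varepsilon)=\Omega(N^2)\qquad\text{and}\qquad B_u(N,\varepsilon)=O(N^2\log N).$$
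*The lower bound holds even if all environments but one are supplied in full.*

A common formal meaning of "model-free" is memory $o(|\mathcal S|^2|\mathcal A|)$ [Strehl et al., 2006]. With memory counted in bits, arbitrarily accurate model-free composition is therefore possible exactly for peelable tasks.

Rules that combine quantities stored at the current states, as WVF composition does, fail even when the model is sparse.

**Proposition 1** *Let $u$ be non-peelable. Suppose that each environment's states are labelled separately, and that $V_u(s_1,\dots,s_k)$ can be recovered within $\varepsilon_u$ from the labels of $s_1,\dots,s_k$. Then labels need $\Omega(N)$ bits, even for environments with $O(N)$ nonzero transition probabilities.*

## 5. Discounted Tasks

Let $\varphi$ be a Boolean function of $k$ skills with binary goals. We now allow cycles, and pay $\gamma^t$ at the first time $t$ at which the goals already reached force $\varphi=1$. If this never happens, the reward is zero. We count the two constant functions as conjunctions of literals.

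**Theorem 4** *If $\varphi$ is a conjunction of literals, it is solved optimally from one discounted value function per skill. Otherwise there are $\varepsilon,c>0$ such that, for large $N$ and $1-c/\log N\le\gamma<1$, every $\varepsilon$-optimal scheme needs $\Omega(N^2)$ bits. In that case, recovering values within $\varepsilon$ from state labels needs labels of $\Omega(N)$ bits.*

In a shared deterministic environment, disjunction is the easy operator and conjunction is the reason for introducing WVFs. For separately learned stochastic skills with discounting, conjunction is the easy one.

## 6. Related Works

### 6.1 Logical Composition

Exact composition is known for linearly solvable problems [Todorov, 2009] and deterministic goal-reaching tasks [van Niekerk et al., 2019; Nangue Tasse et al., 2025]. For one stochastic environment, Terrés-Caballero and van Hoof [2026] show that exact composition can require exponentially many policies in the number of goals. Our lower bound concerns separately learned skills and applies to every representation at constant accuracy. It already holds with two goals per skill, so no number of finite-precision value functions that depends only on the goal sets can suffice.

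Richens et al. [2025] and Letcher et al. [2026] extract world models from agents that handle sufficiently rich families of goals. Reward-free learning of all rewards likewise has quadratic dependence on the number of states [Jin et al., 2020]. Here the reward is a single fixed table of constant size, known to the encoder. The need for a model comes entirely from not knowing the partner skill.

### 6.2 Interleaving Independent Processes

Singh and Cohn [1998] study the merging of separately solved decision processes. Discounted disjunction is closely related to bandit superprocesses, for which index policies are optimal under a condition of Whittle [1980] but not in general. Chawla et al. [2024] obtain approximation guarantees from local conditions. Theorem 4 shows that, for disjunction, no summary of bounded size per state gives arbitrary accuracy.

In verification, Lynch et al. [2007] show that probabilistic contexts can observe a process's branching structure. This is the closest qualitative precedent for our lower bound. Their result concerns exact trace distributions, whereas ours has no synchronised actions, rewards only final outcomes, and keeps a constant gap as the process grows. Product rules related to Theorem 1 appear in compositional verification [Kwiatkowska et al., 2013].

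### 6.3 Utility Theory and Authentication

Alignment is utility independence with indifference allowed, and the multilinear form used in Theorem 1 is classical [Keeney & Raiffa, 1976]. The second case of Lemma 3 uses the fact that later choices alter preferences over earlier lotteries [Kreps & Porteus, 1979].

Repeated hashing for authentication goes back to Gemmell and Naor [1993]. Naor et al. [2008] give a version secure against arbitrary interleaving, with a square-root trade-off parallel to Theorem 2. Lemma 1 adapts their construction. Our contribution is the classification, including the reduction from authentication to every non-peelable reward.

## 7. Conclusion

For independent stochastic skills, the composite reward alone decides whether arbitrarily accurate composition needs a few value functions or a representation as large as a model. No task has an intermediate requirement.

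The lower bounds are worst-case statements about one encoding that must serve every partner. The constant $\varepsilon_u$ from our general reduction is very small, although Theorem 2 shows that large losses occur. It remains open to find the best accuracy that small representations can achieve for exclusive-or, and to treat a fixed discount factor as $N$ grows.

## Appendix A. Proofs of Theoretical Results

### A.1 Peelable Tasks

**Proof of Theorem 1.** Suppose that a function $W$ equals $u$ at joint goals and that no move increases its expectation. Backward induction gives $V_u\le W$. In each case we exhibit such a $W$ and a policy that attains it.

Suppose first that every factor is aligned, with rewards $\psi_i$. For independent goals with laws $p_i$, the expectation of $u$ depends on $p_i$ only through $p_i\cdot\psi_i$, and is affine and nondecreasing in that number. Write it as $F(p_1\cdot\psi_1,\dots,p_k\cdot\psi_k)$, and set
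$$W(s)=F\big(V_1^{\psi_1}(s_1),\dots,V_k^{\psi_k}(s_k)\big).$$
A move in environment $i$ cannot increase the expectation of $V_i^{\psi_i}$, and hence cannot increase that of $W$. Running the individual optimal policies attains $W$.

Otherwise, let $i$ be a switch as in Definition 4(ii). The restrictions for $\psi=0$ and $\psi=1$ are peelable tasks $u_0\le u_1$, which we take equal if $\psi$ is constant. Set
$$W(s)=\big(1-V_i^\psi(s_i)\big)V_{u_0}(s_{-i})+V_i^\psi(s_i)V_{u_1}(s_{-i}).$$
Moves in environment $i$ do not increase its expectation, because $V_{u_1}\ge V_{u_0}$. Other moves do not, because $W$ is a convex combination of optimal values. We attain $W$ by finishing environment $i$ optimally for $\psi$ and then solving the resulting restriction.

Induction on $k$ gives the affine form and the policy. Each step at most doubles the size of $\Psi_i$, and each stored policy takes $N$ bits. ■

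### A.2 Comparing Messages

**Proof of Lemma 1.** With equal messages, the agent copies $Y$'s pad to $X$ and $X$'s key to $Y$ at every stage. The digests remain equal.

Now take any policy. If different messages give equal outputs, there is a stage $j$ that the two sides enter with different digests and leave with equal ones. In that event, the two polynomials $e+\iota_j(D)$ are distinct and agree at $X$'s key. Condition on the history just before the later of the two draws of stage $j$.

- If the later draw is $X$'s key, both polynomials are already fixed. When distinct, they agree at the key with probability at most $8/|C_j|$.
- If it is $Y$'s pad, then $X$'s key, $X$'s polynomial and $Y$'s incoming digest are fixed. At most one pad gives agreement.

A union bound gives $\sum_j8/|C_j|\le8/q+16/q$.

A state records only the stage, the digest and the parts of the current pad and key obtained so far. Stage 1 uses $O(q^2|\Sigma|)$ states and transitions, and stage $j\ge2$ uses $O(q_{j-1}^2q_j^2)=O(q_{j-1}^3)$. If $r\ge2$, minimality of $r$ gives $q_1^4<|\Sigma|$, so the later stages total $O(|\Sigma|)$. The number of steps is $O(\sum_j\log q_j)=O(\log|\Sigma|)$. ■

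**Proof of Lemma 2.** Some code is shared by at least a fraction $2^{-b}$ of all tables. Call $(\tau_{s,a})_{a\in[q]}$ the row at $s$. This set of tables lies in the product of its $L$ row projections. Hence, for some $s$, its projection contains at least a fraction $2^{-b/L}\ge2^{-L/(4q)}$ of all rows.

Call two rows close if, for some $a$, their $a$-th functions agree in more than $2L/q$ places. By the Chernoff bound, the fraction of rows close to a given row is at most $q\exp(-L/(3q))$. For large $L$,
$$2^{-L/(4q)}>q^2\exp(-L/(3q)).$$
We can therefore greedily choose tables $\tau^1,\dots,\tau^q$ with the common code, no two of which have close rows at $s$. Put
$$T=\{(a,j,\tau^a_{s,a}(j)):a\in[q],\ j\in[L]\}.$$

In $X_{\tau^h}$, choosing $a=h$ always produces a message in $T$. The agent selects the same message in $Y_T$, so $p^*=1$.

In $\bar X$, every choice of $a$ produces a message in $T$ with probability at most $1/q+2/q$. The messages can be equal only in that event, so Lemma 1 gives $p^*\le27/q$.

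Finally, a trajectory uses a table-dependent transition at most once. Its probability under a fixed policy is affine in that transition, which proves the averaging statement. ■

**Proof of Theorem 2.** (i) Take $q=\sqrt n$ and make the outputs the goals. Choose $L=\Theta_q(N)$ and pad the environments to $N$ states, with state names independent of $\tau$. For the tables in Lemma 2, the scheme returns one common policy. Its average value is at most $27/q$, while each optimum is 1.

(ii) Fix the start states. Let $h_i(g)$ be the largest probability of reaching $g$ in environment $i$. Let $\pi_g$ be the probability that both environments end at $g$ under an optimal joint policy, so that $\sum_g\pi_g=V_u$. The product formula in the proof of Theorem 1 gives $\pi_g\le h_1(g)h_2(g)$.

Solving environment 1 for the reward $h_2$, and then steering environment 2 to the goal reached, has value $S_1=V_1^{h_2}(s_1)$. No joint policy makes $\mathbb E\,h_2(g_1)$ exceed this value, so $S_1\ge\sum_g\pi_gh_2(g)$. Define $S_2$ symmetrically. Then
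$$\max(S_1,S_2)\ge\sum_g\pi_g\sqrt{h_1(g)h_2(g)}\ge\sum_g\pi_g^{3/2}\ge V_u^{3/2}/\sqrt n.$$
Store optimal policies and rounded values for a sufficiently fine grid of goal rewards that includes the indicators. This implements the better order within $\varepsilon$, using $O_{n,\varepsilon}(N)$ bits. ■

### A.3 The General Case

**Proof of Lemma 3.** A *section* for factor $i$ is a vector $u(\cdot,g_{-i})$, and we centre it by subtracting its mean. The factor is aligned exactly when all its centred sections lie on one closed ray from the origin.

If it is not aligned, two nonzero centred sections $a,a'$ have different directions. The vector $f_i=a/\|a\|-a'/\|a'\|$ then sums to zero, and
$$d_i(g_{-i})=f_i\cdot u(\cdot,g_{-i})$$
takes both signs. A minimal task has $k\ge2$ and has no switch. There are two cases.

**Case 1: no factor is aligned.** Let $\mu_i$ be uniform on $\mathcal G_i$. For fixed weights $w_i>0$ and small $\eta>0$, give factor $i$ the one-shot environment whose actions $\sigma=\pm1$ have goal laws $\mu_i+\sigma\eta w_if_i$.

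For a deterministic policy, let $\sigma_i(g)$ be the action it takes in environment $i$ on the run with outcome $g$. This does not depend on $g_i$. The outcome has probability $\prod_i\big(\mu_i(g_i)+\sigma_i(g)\eta w_if_i(g_i)\big)$, so the policy's value is
$$\mathbb Eu+\eta\sum_iw_i\,\mathbb E[\sigma_id_i]+O(\eta^2),$$
where expectations are uniform. Always $\mathbb E[\sigma_id_i]\le\mathbb E|d_i|$. For the factor played first, $\sigma_i$ is constant, so the shortfall is at least
$$\ell_i=\mathbb E|d_i|-|\mathbb Ed_i|>0.$$

This can be made the only shortfall. Play $i$ first with the better sign. The resulting restriction is peelable, so the remaining factors can be ordered adaptively in such a way that each is aligned given the outcomes already seen. When factor $j$ is reached, $d_j$ is then nonnegative on all remaining outcomes or nonpositive on all of them, and we obtain $\sigma_jd_j=|d_j|$. There are finitely many deterministic policies, so
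$$V_u=\mathbb Eu+\eta\Big(\sum_iw_i\mathbb E|d_i|-\min_iw_i\ell_i\Big)+O(\eta^2).$$

Define $x_i$ by $w_1\ell_1=i$, define $y_j$ by $w_2\ell_2=j$, and set $w_h\ell_h=m$ for $h\ge3$. Then
$$K_{ij}=a_i+a'_j-\eta\big(\min(i,j)+O(\eta)\big)$$
for some numbers $a_i,a'_j$. The matrix $\min(i,j)$ has determinant 1. Hence $K$ has rank at least $m-2$ for small $\eta$.

**Case 2: some factor, say factor 1, is aligned.** Write $u=\alpha+\beta\psi(g_1)$ and $u_t=\alpha+t\beta$. Since factor 1 is not a switch, $\psi$ takes at least three values. Let $t_0<t_1<t_2$ be its minimum, an intermediate value and its maximum.

We first show that $k=2$. Suppose that $k\ge3$, and fix all factors except 1 and some $j$. This restriction is peelable, and we claim that $j$ is aligned in it. That is immediate unless factor 1 is a switch of the restriction. In that case $\beta$ vanishes on the restriction, because $\psi$ has at least three values. The restriction then depends on $g_j$ alone, and $j$ is again aligned.

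Thus the centred sections $a_t$ for factor $j$, with $t\in\psi(\mathcal G_1)$, lie on one ray. They are affine in $t$, and $t_1$ is interior, so they all vanish if $a_{t_1}$ does. Each is therefore a nonnegative multiple of $a_{t_1}$.

This holds however the other factors were fixed. So a factor aligned in $u_{t_1}$ is aligned in $u$ with the same reward. But $u_{t_1}$ is peelable, and hence has a switch or has all factors aligned. The same follows for $u$, a contradiction.

So $k=2$ and factor 2 is not aligned. The affine function $d(t)=f_2\cdot u_t$ satisfies $d(t_0)d(t_2)<0$, and in particular $\beta\ne0$. Give factor 2 the goal laws $\mu_2\pm\theta f_2$, with $\mu_2$ uniform. Its value after factor 1 finishes with $\psi=t$ is
$$W_\theta(t)=\mu_2\cdot u_t+\theta|d(t)|.$$
Define
$$\rho(\theta)=\frac{W_\theta(t_1)-W_\theta(t_0)}{W_\theta(t_2)-W_\theta(t_0)}.$$
For small $\theta\ge0$, the denominator is positive and $\rho$ is continuous with values in $(0,1)$. Because $d$ changes sign, $|d(t_1)|$ lies strictly below the chord of $|d|$ between $t_0$ and $t_2$. Hence $\rho(\theta)<\rho(0)$ for small $\theta>0$. We can therefore choose $\theta_1,\dots,\theta_m$ with distinct values $\rho_j=\rho(\theta_j)$, and these define the $y_j$.

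Let $x_i$ offer a goal with $\psi=t_1$, or a lottery between goals with $\psi=t_2$ and $\psi=t_0$ having probabilities $\rho_i$ and $1-\rho_i$. Playing factor 1 first is optimal. Indeed, if it is played second, the action with the larger mean of $\psi$ is best whatever was observed, and it could equally have been played first. Thus
$$K_{ij}=W_{\theta_j}(t_0)+\big(W_{\theta_j}(t_2)-W_{\theta_j}(t_0)\big)\max(\rho_i,\rho_j).$$
For distinct positive $\rho_i$, the matrix $\max(\rho_i,\rho_j)$ is nonsingular, as sorting and subtracting consecutive rows shows. Hence $K$ has rank at least $m-1$. ■

**Proof of Lemma 4.** *Construction.* Take $K$ from Lemma 3, and index its rows and columns by the one-shot states $x$ and $y$. Let $\mu$ and $\nu$ be the uniform distributions on rows and columns.

For $i=1,2$, let $v_i$ collect all value functions of factor $i$ used by Theorem 1 for proper restrictions of $u$. Their number does not depend on $m$. Each of them defines a vector in $\mathbb R^m$ by evaluation at the one-shot states.

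Let $\mathcal Y\subseteq\mathbb R^m$ be the subspace orthogonal to $\mathbf 1$, to $K^\top\mu$ and to the vectors from $v_2$. For large $m$, there is $\zeta_0\in\mathcal Y$ with $h=K\zeta_0\ne0$. Let $\mathcal X$ be the subspace orthogonal to $\mathbf 1$, to $K\nu$, to the entrywise absolute value $|h|$ and to the vectors from $v_1$.

Both codimensions are bounded independently of $m$. We can thus fix $m$ so that $K$ has rank at least $q^2+1$ on $\mathcal X\times\mathcal Y$. Choose $\xi_a\in\mathcal X$ and $\zeta_a\in\mathcal Y$, indexed by the $q^2$ outputs and one extra symbol $*$, with
$$\xi_a^\top K\zeta_{a'}=\mathbf 1\{a=a'\}.$$

For small $\delta>0$, attach the following continuations.

- At output $D$ of $X$, action $\hat\omega=\pm1$ draws $x$ from $\mu+\delta^2(\hat\omega\,\xi_*+\xi_D)$.
- At output $D'$ of $Y$, one transition draws a fair sign $\omega$. Then action $\sigma=\pm1$ draws $y$ from $\nu+\delta\sigma\zeta_0+\delta^2\omega\zeta_*+\delta^5\zeta_{D'}$.

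These are probability vectors when $\delta$ is small.

*Step 1: one-shot moves can wait.* Every lottery over $x$ has the same mean of $v_1$. Hence $v_1$ equals this mean at every state of $X$ before $x$ is drawn. The same holds for $v_2$ in $Y$.

Suppose that the first one-shot move is made while $x$ or $y$ is still undrawn. The move finishes a factor. By minimality and Theorem 1, its optimal action-value depends on each undrawn environment only through $v_i$, and is affine in each such $v_i$.

The agent could instead advance the undrawn environments with fixed actions until their draws, and then make the same move. These draws are independent and preserve the means of the $v_i$, so the expected value is unchanged. Some optimal policy therefore draws both $x$ and $y$ before any one-shot move, and
$$V_u=\max\mathbb E\,K(x,y),$$
where the maximum is over such policies.

*Step 2: the value of the draws.* Put $v=\mu^\top K\nu$, $\kappa=\mu\cdot|h|>0$ and
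$$w=v+\kappa\delta+\delta^4.$$
Condition on the history up to and including the choice of the action that draws the earlier of $x$ and $y$. All constants below are independent of $\delta$ and the policy.

(a) *$y$ is drawn first.* The conditional law of $x$ is always $\mu+O(\delta^2)$, and $\mu^\top K\zeta=0$ for $\zeta\in\mathcal Y$. The expected value is at most $v+O(\delta^2)$.

If instead $x$ is drawn first, averaging over the draw of $y$ gives
$$(K\nu)(x)+\delta\sigma h(x)+\delta^2\omega(K\zeta_*)(x)+\delta^5(K\zeta_{D'})(x).$$
By the definition of $\mathcal X$, the first term has mean $v$. The second has mean at most $\kappa\delta$, with equality when $\sigma$ is the sign of $h(x)$. Two possibilities remain.

(b) *$x$ is drawn before $\omega$.* The third term has mean zero, so the expected value is at most $v+\kappa\delta+O(\delta^5)$.

(c) *$x$ is drawn after $\omega$.* Then $D'$ is already fixed. By the choice of the $\xi_a$ and $\zeta_a$, the expected value is at most
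$$v+\kappa\delta+\delta^4\omega\hat\omega+\delta^7\mathbf 1\{D=D'\},$$
with equality for the choice of $\sigma$ above.

Fix $\delta$ so small that the bounds in (a) and (b) are below $w$. Every policy then satisfies
$$\mathbb EK\le w+\delta^7\Pr(D=D')\le w+\delta^7p^*.$$
The last inequality holds because a policy for the protocol alone can simulate the additional draws with its own randomness.

For equality, run the protocol optimally and draw $\omega$. Then draw $x$ with $\hat\omega=\omega$, and draw $y$ with $\sigma$ equal to the sign of $h(x)$. The lemma follows with $\Delta=\delta^7$. ■

**Proof of Theorem 3.** Part (i) is Theorem 1.

For the lower bound in (ii), pass to a minimal restriction by starting the other factors at goals. Apply Lemma 4 with $q=64$, and set $\varepsilon_u=\Delta/8$. The continuations have constant size, so we can take $L=\Theta(N)$ and pad as before.

Suppose that the first environment is encoded with at most $L^2/256$ bits. The instances from Lemma 2 have the same code and identical partners, so they receive the same policy. Each has optimal value $w+\Delta$. The policy's average value on them equals its value with $\bar X$, which is at most $w+27\Delta/64$. It therefore loses at least $37\Delta/64>\varepsilon_u$ on one of them.

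For the upper bound, round each transition distribution within total variation $\varepsilon/(2kN)$ without enlarging its support. This takes $O(N^2\log N)$ bits. Episodes last at most $kN$ steps, so every policy's value changes by at most $\varepsilon/2$. An optimal policy for the rounded environments is therefore $\varepsilon$-optimal. ■

**Proof of Proposition 1.** Use the same construction with a single start state, so that a table is one row. There are now $O(L)$ nonzero transition probabilities.

If the start state's label has at most $L/(4q)$ bits, the counting in Lemma 2 gives two rows that share a label and are not close. Let $T$ be the set of messages that the first row produces when $a=1$. Then $p^*=1$ for the first row and $p^*\le26/q$ for the second. With $q=64$, Lemma 4 shows that the values differ by more than $2\varepsilon_u$, although the labels are identical. ■

### A.4 Discounted Tasks

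**Proof of Theorem 4.** Constant formulas are trivial. For any other conjunction, let $W$ be the product of the optimal discounted values of its literals. Every move satisfies $W(s)\ge\gamma\,\mathbb EW(s')$, and running the individual optimal policies in turn attains $W$.

Otherwise, pass to a restriction of $\varphi$ with the fewest variables that is not a conjunction.

Suppose that this restriction is not peelable. The instances used for Theorem 3 and Proposition 1 last $H=O(\log N)$ steps. Discounting lowers their optimal values by at most $(1-\gamma)H$, which is below $\Delta/8$ for small $c$. Both proofs use only these optimal values and the averaging identity, so both lower bounds hold with $\varepsilon=\Delta/8$.

Suppose instead that it is peelable. It depends on all its variables, and fixing an aligned variable gives distinct conjunctions $\varphi_0\le\varphi_1$. Here $\varphi_0\ne0$, since otherwise the restriction would itself be a conjunction. Some variable therefore occurs in $\varphi_0$ and not in $\varphi_1$. Fixing the remaining variables to satisfy $\varphi_0$ leaves a disjunction of two literals. After relabelling goals, it suffices to treat $g_1\vee g_2$.

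Temporarily let each move have its own discount factor. Choose distinct $\rho_1,\dots,\rho_m\in(0,\frac14]$. In the one-shot states $x_i$ and $y_i$, both actions have discount $\lambda_i=\frac14+\rho_i$ and success probability $1/(4\lambda_i)$. All other moves are undiscounted.

Each one-shot state alone has value $\frac14$. Playing $x_i$ first gives $\frac14+\frac14\rho_i$, whether or not $y$ has been drawn, and the same holds with the factors exchanged. So
$$K_{ij}=\tfrac14+\tfrac14\max(\rho_i,\rho_j),$$
which has rank at least $m-1$, and one-shot moves can again wait. The construction in Lemma 4, with the $v_i$ omitted, and its Step 2 now give the value $w+\Delta p^*$.

To restore a common discount $\gamma\ge\frac12$, let each one-shot state finish with probability $\theta_i$ and otherwise stay in place, where
$$\lambda_i=\frac{\gamma\theta_i}{1-\gamma+\gamma\theta_i}.$$
If $W'$ is the expected value on finishing, the Bellman inequality $W\ge\gamma\big(\theta_iW'+(1-\theta_i)W\big)$ is equivalent to $W\ge\lambda_iW'$, and likewise for equality. This replacement therefore preserves optimal values. Discounting the other $O(\log N)$ moves lowers them by less than $\Delta/8$ for small $c$, and both lower bounds follow as before. ■
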